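# Active Set Identification from Directional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard tests for recovering the active set of a nonlinear program from a point near a solution use the whole objective gradient. We ask how many directional derivatives of the objective are needed when the only other data are the values and Jacobians of the constraints at that point. Suppose that there are $n$ variables and $m$ inequalities, and that the Mangasarian-Fromovitz and second-order sufficient conditions hold. Deterministic schemes need $n$ directional derivatives in the worst case. We give a randomized scheme that uses at most $\log_2 m+2$, whatever the value of $n$, and succeeds with probability tending to one as the point approaches the solution. For inequality constrained problems with $n\ge m/2$, no scheme achieves this with fewer than $\log_2 m-1$. If the constraints are analytic, or their active gradients are linearly independent, one random directional derivative suffices. Strict complementarity is never assumed.

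**Keywords** nonlinear programming · active constraint identification · degeneracy · oracle complexity

**Mathematics Subject Classification** 90C30 · 90C56 · 90C60

## 1 Introduction

We are concerned with the nonlinear program

$$\min f(x)\ \text{ subject to }\ h(x)=0,\quad c(x)\le 0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ are of class $C^2$, and $m\ge1$.

Oberlin and Wright [16] showed that the inequalities active at a solution $x^*$ can be recovered from function values and first derivatives at a nearby point $x$, even when $x^*$ is degenerate. Each of their subproblems takes all $n$ components of $\nabla f(x)$ as input. Often, however, the constraints are given by formulas while $f$ comes from a simulation, so that every directional derivative of $f$ costs another run. We therefore ask: *how many directional derivatives of the objective does identification require?*

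We allow a scheme to see the values and Jacobians of the constraints at $x$, and require its probability of error to tend to zero as $x\to x^*$. At a KKT point that satisfies a second-order sufficient condition, the answers are as follows.

- Under the Mangasarian-Fromovitz constraint qualification, $\lfloor\log_2m\rfloor+2$ directional derivatives suffice. No problem constants need be known (Theorem 1).
- Under the same assumptions, with $p=0$, every scheme needs at least $\log_2\min(n,\lceil m/2\rceil)$ of them in the worst case (Theorem 4).
- If the constraints are analytic, or their active gradients are linearly independent, one suffices. The analytic case needs no constraint qualification (Theorem 2).
- Without randomization, all $n$ are needed, even for strictly convex quadratic programs with a single bound (Theorem 3).

The logarithmic lower bound does not follow by counting outputs. A directional derivative is a real number, and the third result shows that one such number can carry the whole answer.

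### 1.1 Assumptions and Background

We write $g=\nabla f(x)$, and denote by $A$ and $J$ the Jacobians of $c$ and $h$ at $x$. The $i$th row of $A$ is $A_i$. A star indicates evaluation at $x^*$. The Lagrangian is $\mathcal L(x,\mu,\lambda)=f(x)+\mu^Th(x)+\lambda^Tc(x)$, and the KKT conditions are

$$\nabla_x\mathcal L(x^*,\mu^*,\lambda^*)=0,\quad h(x^*)=0,\quad 0\ge c(x^*)\perp\lambda^*\ge0. \tag{2}$$

Let $\mathcal S_D$ be the set of multipliers $(\mu^*,\lambda^*)$ satisfying (2), and let $\mathcal A^*=\{i\mid c_i(x^*)=0\}$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) says that $J^*$ has full row rank and that some $w$ satisfies $J^*w=0$ and $A_i^*w<0$ for all $i\in\mathcal A^*$. The linear independence constraint qualification (LICQ) says that the rows of $J^*$, together with the rows $A_i^*$ for $i\in\mathcal A^*$, are independent.

The critical cone is
$$\mathcal C=\{d\mid (g^*)^Td\le0,\ J^*d=0,\ A_i^*d\le0\text{ for }i\in\mathcal A^*\}.$$
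Our second-order condition is

$$\text{for each }d\in\mathcal C\setminus\{0\},\text{ some }(\mu^*,\lambda^*)\in\mathcal S_D\text{ has }\ d^T\nabla^2_{xx}\mathcal L(x^*,\mu^*,\lambda^*)d>0. \tag{3}$$

In [16] this inequality is required for *every* multiplier. Our upper bounds use only (3), while the problems in our lower bounds satisfy the stronger condition.

We use the abbreviations
$$\delta=\|x-x^*\|,\qquad r=r(x)=\|c(x)_+\|_1+\|h(x)\|_1 .$$
Unmarked norms are Euclidean. We write $z_\pm=\max(\pm z,0)$, use $\circ$ for the componentwise product, and let $e$ and $e_j$ be the vector of ones and the $j$th unit vector. The *slack* of constraint $i$ is $-c_i(x)$.

A *scheme* receives $(c(x),h(x),A,J)$ and a random seed. It chooses directions $v$ one at a time and is told $g^Tv$ after each choice; we call this a *query*. It then returns an index set. Its choices may be arbitrary Borel functions of what it has seen. Like the tests in [16], it does not see the coordinates of $x$ or evaluate the constraints elsewhere. Its *reliability* at $x^*$ is

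$$\lim_{\epsilon\downarrow0}\ \inf_{\|x-x^*\|\le\epsilon}\Pr[\text{the output at }x\text{ is }\mathcal A^*]. \tag{4}$$

For a deterministic scheme, reliability one means exact identification on a neighborhood of $x^*$. A *false positive* is a returned index that is not in $\mathcal A^*$.

### 1.2 Related Work

Facchinei, Fischer, and Kanzow [9] identify $\mathcal A^*$ by comparing slacks with a power of a KKT residual. Oberlin and Wright [16] remove the need for a multiplier estimate by minimizing such residuals over the multipliers. Aspman et al. [3] adapt this approach to analytic problems under MFCQ, and Curtis, Robinson, and Zebiane [6] extend it to noisy data. All of these tests use the full objective gradient or an approximation to it. Anitescu [2] studies degenerate programs under MFCQ and quadratic growth, which is the setting of (3).

In derivative-free optimization, identification has been proved for generating set search with linear constraints by Lewis and Torczon [15], for bound constraints by Brilli et al. [5], and for a feasible direction method, under assumptions that include LICQ, by Larson, Menickelly, and Zebiane [14]. These results concern the iterates of particular algorithms. We know of no earlier test whose number of objective evaluations is independent of $n$, and of no earlier lower bound on this number.

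Several of our tools are classical. The residual in Section 2 is a regularized form of the least-squares problem behind the multiplier function of Glad and Polak [11]. Kenney and Laub [13] estimate the norm of a gradient from a random directional derivative. Our directions are scaled in the manner of Dikin [7], as in the bandit method of Abernethy, Hazan, and Rakhlin [1]. The multiplier bound in Subsection 3.1 is a computable version of the argument of Gauvin [10].

### 1.3 Organization of the Paper

Section 2 introduces a residual that can be estimated with one query. Section 3 builds two identification schemes on it and gives versions that use only function values. The lower bounds are proved in Section 4, and Section 5 lists some remaining questions.

## 2 Estimating a Residual from One Query

The residuals in [16] are minimized over $\lambda\ge0$. We drop the sign restriction, so that the residual becomes the length of a linear image of $g$. For $\eta\ge0$, define

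$$\varphi_\eta(x)=\min_{\mu\in\mathbb R^p,\ \lambda\in\mathbb R^m}\big\|\big(\nabla_x\mathcal L(x,\mu,\lambda),\ (|c|+\eta e)\circ\lambda,\ h\circ\mu\big)\big\|. \tag{5}$$

Inserting a fixed $(\mu^*,\lambda^*)\in\mathcal S_D$ gives, uniformly in $\eta$,

$$\varphi_\eta(x)+r(x)\le\eta\|\lambda^*\|_1+O(\delta). \tag{6}$$

Let $\Pi$ be the orthogonal projector onto the subspace
$$\mathcal N_\eta=\{(v,a,b)\in\mathbb R^{n+m+p}\mid Av+(|c|+\eta e)\circ a=0,\ \ Jv+h\circ b=0\}.$$
Draw $\xi$ uniformly from the unit ball of $\mathbb R^{n+m+p}$. We call the first block $v$ of $\Pi\xi$ an *$\eta$-probe*. Computing it requires one linear least-squares solve and no information about $f$.

**Lemma 1** *(i) Every $(v,a,b)\in\mathcal N_\eta$ satisfies $|g^Tv|\le\varphi_\eta\|(v,a,b)\|$. In particular, $|g^Tv|\le\varphi_\eta$ for an $\eta$-probe.*

*(ii) If $\varphi_\eta+r>0$, then for an $\eta$-probe $v$ and any $t>0$,*
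$$\Pr\big[\,|g^Tv|+r\le t(\varphi_\eta+r)\big]\le t\sqrt{n+m+p+1}.$$

*Proof.* Put $\hat g=(g,0,0)$. The vectors whose norm is minimized in (5) make up the affine space $\hat g+\mathcal N_\eta^\perp$. Hence $\varphi_\eta=\|\Pi\hat g\|$, and (i) follows.

For a probe, $g^Tv=(\Pi\hat g)^T\xi=\varphi_\eta Z$, where $Z$ is the component of $\xi$ along a fixed unit vector. Since $|Z|\le1$, we have $|g^Tv|+r\ge|Z|(\varphi_\eta+r)$. The density of $Z$ is at most $\sqrt{(n+m+p+1)/(2\pi)}$, which gives (ii). □

With multipliers of either sign, the Hessian of the Lagrangian need not have positive curvature on $\mathcal C$. Nevertheless, an error bound survives as long as the multipliers stay bounded.

**Lemma 2** *Suppose that (2) and (3) hold. For every $R>0$ there are $\kappa,\epsilon>0$ such that*
$$\|\nabla_x\mathcal L(x,\mu,\lambda)\|+\|c(x)\circ\lambda\|+r(x)\ge\kappa\delta^2 \tag{7}$$
*whenever $\delta\le\epsilon$ and $\|(\mu,\lambda)\|\le R$, regardless of the signs of the $\lambda_i$.*

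*Proof.* Otherwise there are $x^k\to x^*$, with $\delta_k=\|x^k-x^*\|>0$, and bounded $(\mu^k,\lambda^k)$ for which the left side of (7) is $o(\delta_k^2)$. For $i\notin\mathcal A^*$ this forces $\lambda^k_i=o(\delta_k^2)$, so we may reset these components to zero. Passing to a subsequence, let $(\mu^k,\lambda^k)\to(\bar\mu,\bar\lambda)$ and $(x^k-x^*)/\delta_k\to d$.

From $r(x^k)=o(\delta_k)$ we get $J^*d=0$ and $A_i^*d\le0$ for $i\in\mathcal A^*$. If $i\in\mathcal A^*$ and $A_i^*d\ne0$, then $|c_i(x^k)|/\delta_k$ has a positive limit, and so $\lambda_i^k=o(\delta_k)$. Therefore

$$(\lambda^k)^TA^*d=o(\delta_k). \tag{8}$$

Since $\nabla_x\mathcal L(x^*,\bar\mu,\bar\lambda)=0$, it follows that $(g^*)^Td=0$. Thus $d\in\mathcal C$.

Write $\mathcal L_k=\mathcal L(\cdot,\mu^k,\lambda^k)$ and $\bar H=\nabla^2_{xx}\mathcal L(x^*,\bar\mu,\bar\lambda)$. By (8), $d^T\nabla\mathcal L_k(x^*)=o(\delta_k)$. By assumption, $d^T\nabla\mathcal L_k(x^k)=o(\delta_k)$. The difference of these two numbers is $\delta_kd^T\bar Hd+o(\delta_k)$, so $d^T\bar Hd=0$. Expanding $\mathcal L_k$ about $x^k$ now gives
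$$f(x^*)=\mathcal L_k(x^*)=\mathcal L_k(x^k)+o(\delta_k^2)=f(x^k)+o(\delta_k^2).$$

On the other hand, let $(\mu^*,\lambda^*)$ be the multiplier that (3) provides for $d$. As $\lambda^*\ge0$,
$$\begin{aligned}f(x^k)-f(x^*)&\ge\mathcal L(x^k,\mu^*,\lambda^*)-\mathcal L(x^*,\mu^*,\lambda^*)-O(r(x^k))\\&=\tfrac12\delta_k^2\,d^T\nabla_{xx}^2\mathcal L(x^*,\mu^*,\lambda^*)d+o(\delta_k^2).\end{aligned}$$
The two estimates contradict each other. □

## 3 Identification from Directional Derivatives

Throughout this section, we list the constraints with $c_i(x)<0$ in order of increasing slack, and denote their slacks by $0<s_1\le\dots\le s_{m'}$. Near $x^*$, all unlisted constraints belong to $\mathcal A^*$, and the listed members of $\mathcal A^*$ come first. It remains to find their number, which we call $k^*$. There is a constant $\bar s>0$ such that, near $x^*$,

$$s_k=O(\delta)\ \text{ for }k\le k^*,\qquad s_k\ge\bar s\ \text{ for }k>k^*. \tag{9}$$

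### 3.1 A Bisection Technique

Our first scheme spends one query on bounding the multipliers. It then compares $\varphi_\eta+r$ with $\eta$ at several scales.

**Step 1.** Solve the linear program
$$\max_{w,\tau}\ \tau\quad\text{subject to}\quad c+Aw+\tau e\le0,\quad Jw=0,\quad\|w\|_\infty\le1. \tag{10}$$
If $\tau\le0$, return the unlisted constraints and stop. Otherwise query $w$, and set $K=3+|g^Tw|/\tau$, $k_-=0$, and $k_+=m'$.

**Step 2.** While $k_-<k_+$, do the following. Set $k=\lceil(k_-+k_+)/2\rceil$ and $\eta=s_k^3$, and query a fresh $\eta$-probe $v$. If
$$|g^Tv|+r>K\eta, \tag{11}$$
set $k_-=k$. Otherwise set $k_+=k-1$.

**Step 3.** Return the unlisted constraints and the first $k_-$ listed ones.

Step 2 bisects a range of at most $m+1$ values. The total number of queries is thus at most $1+\lceil\log_2(m+1)\rceil=\lfloor\log_2m\rfloor+2$.

**Theorem 1** *Suppose that (2), MFCQ, and (3) hold at $x^*$. Then the bisection scheme has reliability one, and on a neighborhood of $x^*$ it never returns a false positive. Both claims remain true if the answer in Step 1 is in error by at most $\tau$, and each answer in Step 2 by at most $\eta$.*

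*Proof.* We treat the inexact version, and begin by bounding $K$. A small positive multiple $\bar w$ of the MFCQ vector has $c(x^*)+A^*\bar w<0$ and $\|\bar w\|_\infty\le1/2$. Because $J^*$ has full row rank, the projection of $\bar w$ onto the null space of $J$ tends to $\bar w$ as $x\to x^*$. Hence $\tau$ is bounded away from zero near $x^*$, and $K\le\bar K$ for a constant $\bar K$.

Fix $(\mu^*,\lambda^*)\in\mathcal S_D$. The constraints in (10) give
$$g^Tw=\nabla_x\mathcal L(x,\mu^*,\lambda^*)^Tw-(\lambda^*)^TAw\ge\tau\|\lambda^*\|_1-O(\delta).$$
Allowing for the error in the answer, we obtain $K\ge\|\lambda^*\|_1+2-O(\delta)$.

Suppose that $k>k^*$. By Lemma 1(i) and (6), the computed left side of (11) is at most $\eta(\|\lambda^*\|_1+1)+O(\delta)$. Since $\eta\ge\bar s^3$, the test (11) fails for every probe once $\delta$ is small. Thus $k_-\le k^*$ throughout, and there are no false positives.

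Suppose that $k\le k^*$, so that $0<\eta=O(\delta^3)$. Given $R>0$, we claim that
$$\varphi_\eta+r>R\eta\quad\text{for all sufficiently small }\delta. \tag{12}$$
If the inequality is violated, a minimizer in (5) has $\|\lambda\|\le R$ and $\|\nabla_x\mathcal L\|\le R\eta$. The full row rank of $J^*$ then bounds $\mu$ by a constant depending on $R$. The left side of (7) is at most $2R\eta=O(\delta^3)$, which Lemma 2 excludes for small $\delta$. This proves (12).

The test (11) can now fail only if the exact derivative satisfies $|g^Tv|+r\le(\bar K+1)\eta$. By (12) and Lemma 1(ii), this has probability at most $(\bar K+1)\sqrt{n+m+p+1}/R$. If no test with $k\le k^*$ fails, the scheme ends with $k_-=k^*$. The number of tests is bounded and $R$ is arbitrary, so the reliability is one. □

### 3.2 A Technique Based on a Single Query

The role of $\eta$ above was to keep the multipliers bounded. For many constraint systems we can take $\eta=0$, and there is then no scale to search for. Fix $\sigma\in(0,1/2)$, query one $0$-probe $v$, and return

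$$\mathcal A_\sigma(x)=\{i\mid c_i(x)\ge-(|g^Tv|+r(x))^\sigma\}. \tag{13}$$

The analysis uses the following property of the constraints, which is proved in Appendix A.

**Lemma 3** *Suppose that $x^*$ is feasible, and that either LICQ holds at $x^*$ or $c$ and $h$ are real analytic near $x^*$. For every $\theta>0$ there are $\Gamma\ge1$ and $\epsilon>0$ with the following property. Each $x$ with $0<\delta\le\epsilon$ admits a vector $v$ such that*
$$\|v-(x-x^*)\|\le\theta\delta,\qquad\nabla\phi(x)^Tv=\omega_\phi\,\phi(x)\ \text{ for some }\omega_\phi\in[1/2,\Gamma], \tag{14}$$
*for every function $\phi$ among $c_i$, $i\in\mathcal A^*$, and $h_1,\dots,h_p$.*

**Theorem 2** *Suppose that (2) and (3) hold, and that either LICQ holds at $x^*$ or $c$ and $h$ are real analytic near $x^*$. Then for $x$ near $x^*$, the estimate (13) contains no false positives, and*
$$\Pr[\mathcal A_\sigma(x)\ne\mathcal A^*]=O(\delta^{1/\sigma-2}).$$
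*This remains true if the answer is in error by at most $\frac12s_1^{1/\sigma}$. (When $m'=0$, no query is needed.)*

*Proof.* We first show that, for some $\kappa>0$ and all $x$ near $x^*$,
$$\varphi_0(x)+r(x)\ge\kappa\delta^2. \tag{15}$$
By (3) and compactness, there is $\theta>0$ such that each unit vector $d\in\mathcal C$ has a multiplier whose Lagrangian Hessian $H$ satisfies $d^THd>\theta\|H\|$.

If (15) is false, take a sequence of points $x\to x^*$ along which $\varphi_0+r=o(\delta^2)$ and $(x-x^*)/\delta\to d$. Then $J^*d=0$, and $A_i^*d\le0$ for $i\in\mathcal A^*$.

Let $v$ be given by Lemma 3 for this $\theta$. It extends to a bounded element $(v,a,b)$ of $\mathcal N_0$: the components for active and equality constraints can be taken of size at most $\Gamma$, and the others are $O(\delta)$. Lemma 1(i) therefore gives $g^Tv=o(\delta^2)$.

For any fixed $(\mu^*,\lambda^*)\in\mathcal S_D$, with Hessian $H$, we have from (14) and $r=o(\delta^2)$ that
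$$\begin{aligned}g^Tv&=\nabla_x\mathcal L(x,\mu^*,\lambda^*)^Tv-(\lambda^*)^TAv-(\mu^*)^TJv\\&\ge\delta^2\big(d^THd-\theta\|H\|\big)+\tfrac12(\lambda^*)^Tc(x)_--o(\delta^2).\end{aligned} \tag{16}$$
It follows that $(\lambda^*)^Tc(x)=O(\delta^2)$, so that $(\lambda^*)^TA^*d=0$ and hence $(g^*)^Td=0$. Thus $d\in\mathcal C$. Choosing the multiplier with $d^THd>\theta\|H\|$ in (16) contradicts $g^Tv=o(\delta^2)$. This proves (15).

For $k>k^*$, Lemma 1(i) and (6) bound the computed value of $|g^Tv|+r$ by $O(\delta)+\frac12s_k^{1/\sigma}$. By (9), this is less than $s_k^{1/\sigma}$ for small $\delta$, so there are no false positives.

A constraint with $k\le k^*$ is missed only if the exact derivative satisfies
$$|g^Tv|+r\le\tfrac32s_k^{1/\sigma}=O(\delta^{1/\sigma}).$$
By (15) and Lemma 1(ii), this event has probability $O(\delta^{1/\sigma-2})$. □

The objective need not be analytic in this theorem. In particular, it covers arbitrarily degenerate linear or polynomial constraints with a $C^2$ objective, provided that (2) and (3) hold.

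### 3.3 Techniques Based on Function Values

The error tolerances in Theorems 1 and 2 are known before each query is made. We can therefore replace the queries by finite differences.

**Corollary 1** *Suppose that $f$ can be evaluated throughout $\mathbb R^n$ and that a Lipschitz constant $L>0$ for $\nabla f$ is known. Given $(c(x),h(x),A,J)$, reliability one is attained with $\lfloor\log_2m\rfloor+3$ values of $f$ under the assumptions of Theorem 1, and with two values of $f$ under those of Theorem 2.*

*Proof.* The quotient $(f(x+tv)-f(x))/t$ differs from $g^Tv$ by at most $Lt\|v\|^2/2$. Choose $t>0$ to meet the relevant tolerance. The value $f(x)$ is shared by all the queries. □

## 4 Lower Bounds

In this section $p=0$. Any problem below can be given more inequalities by appending the constant constraint $-1\le0$.

### 4.1 Deterministic Schemes

With $n$ queries we can recover $g$ and use $\varphi_\eta$ in place of $|g^Tv|$ in (11). By (6) and (12), the resulting deterministic scheme is exact near $x^*$ under the assumptions of Theorem 1. No query can be spared.

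**Theorem 3** *A deterministic scheme that makes at most $n-1$ queries has reliability zero at the solution of some strictly convex quadratic program with the single constraint $-x_1\le0$.*

*Proof.* Run the scheme with slack $s>0$ and answer every query with zero. These are the true answers at the solution $se_1$ of the problem with objective $\frac12\|x-se_1\|^2$. We may therefore assume that the scheme declares the constraint inactive. Let $u(s)$ be a unit vector orthogonal to all the directions queried.

Choose $s_l\downarrow0$ with $u(s_l)\to u$, and a symmetric positive definite matrix $G$ with $(Gu)_1\ne0$. We can take $G=I$ if $u_1\ne0$, and $G=I+\frac12(e_1u^T+ue_1^T)$ otherwise.

For $f(x)=\frac12x^TG^{-1}x$, the constraint is active at the solution $0$. The points
$$x^l=s_l\,Gu(s_l)/(Gu(s_l))_1$$
tend to $0$ and have slack $s_l$, and $\nabla f(x^l)$ is parallel to $u(s_l)$. All answers at $x^l$ are therefore zero, and the output is wrong. □

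### 4.2 Randomized Schemes

Let $N=\min(n,\lceil m/2\rceil)-1$, and assume $N\ge1$. We use variables $(y,z)\in\mathbb R^N\times\mathbb R$ and constraints numbered $0,\dots,2N$. Any surplus variables enter the objective through half their squared norm and are held at zero.

For a positive vector $s\in\mathbb R^N$ and for $\gamma\in\mathbb R^N$, consider the following data, in which $j=1,\dots,N$:

$$\begin{gathered}c_0=c_j=0,\qquad c_{N+j}=-s_j,\qquad g=(\gamma,1),\\ \nabla c_0=\nabla c_{N+j}=(0,-1),\qquad\nabla c_j=(-s_je_j,-1).\end{gathered} \tag{17}$$

A scheme sees $s$, and its queries amount to linear measurements of $\gamma$. Put $\mathcal A_k=\{0,\dots,N+k\}$.

Let $\mathcal P$ be the class of problems with $C^\infty$ constraints, a quadratic objective with Hessian $I$, and a solution at which (2) and MFCQ hold and $\nabla^2_{xx}\mathcal L=I$ for every multiplier. Our first step turns reliability on $\mathcal P$ into a statement about (17).

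**Lemma 4** *Suppose that a scheme has reliability at least $\rho$ throughout $\mathcal P$. Fix $\theta>0$, an index $k\in\{0,\dots,N\}$, and numbers $s_j>0$ and $\gamma_j\in[0,s_j/N]$ for $j>k$.*

*If $k=0$, the scheme returns $\mathcal A_0$ on the data (17) with probability at least $\rho$. If $k\ge1$, there is $\epsilon>0$ such that it returns $\mathcal A_k$ with probability at least $\rho-\theta$ whenever*
$$0<\delta:=\|(\gamma_1,\dots,\gamma_k)\|\le\epsilon,\qquad0<s_j\le2^{-1/\delta}\ \text{ for }j\le k. \tag{18}$$

*Proof.* Let $k\ge1$ and suppose that no such $\epsilon$ exists. Then there is a sequence of data $(s^l,\gamma^l)$ on which the probability is less than $\rho-\theta$, for which the norms $\delta_l$ in (18) satisfy $0<\delta_{l+1}<\delta_l/3$ and $s_j^l\le2^{-1/\delta_l}$ for $j\le k$. Put $y^l=(\gamma^l_1,\dots,\gamma^l_k,0,\dots,0)$.

Let $\chi$ be a $C^\infty$ function that equals one near the origin and is supported in the ball of radius $1/2$. For $j\le k$, define
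$$\phi_j(y)=\sum_ls^l_j\,(y_j-y_j^l)\,\chi\Big(\frac{y-y^l}{\delta_l}\Big),\qquad\psi_j(y)=\sum_ls^l_j\,\chi\Big(\frac{y-y^l}{\delta_l}\Big).$$
The terms of each sum have disjoint supports, none containing the origin. Their derivatives of order $i$ are $O(2^{-1/\delta_l}\delta_l^{-i})$. Hence the sums are $C^\infty$ and vanish at the origin with all their derivatives. For $j>k$, let $\phi_j(y)=s_jy_j$ and $\psi_j(y)=s_j$.

Consider the problem with
$$\begin{gathered}f=z+\sum_{j>k}\gamma_jy_j+\tfrac12(\|y\|^2+z^2),\\ c_0=-z,\qquad c_j=-z-\phi_j(y),\qquad c_{N+j}=-z-\psi_j(y).\end{gathered}$$
Its active set at the origin is $\mathcal A_k$. The conditions (2) hold there with $\lambda_j=\gamma_j/s_j$ for $k<j\le N$, with $\lambda_0=1-\sum_{j=k+1}^N\lambda_j\ge0$, and with all other multipliers zero. The vector $(0,1)$ verifies MFCQ, and all constraint Hessians vanish at the origin. The problem therefore belongs to $\mathcal P$.

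At the points $(y^l,0)\to0$, its data are exactly (17) with $(s^l,\gamma^l)$. This contradicts the assumed reliability. For $k=0$, the same problem has the data (17) at the solution itself, and the claim follows from (4). □

Next we construct a distribution on $\gamma$ for each $k$. Each coordinate has a small scale and a large scale, and under hypothesis $k$ exactly the first $k$ coordinates take their large scale. The large scale of a coordinate is made so uncertain that, when it dominates a query, it almost always hides every later coordinate.

Fix $\theta\in(0,1/2)$, a scheme as in Lemma 4, and $D_0=\log_2(2N/\theta)$. *Hypothesis $k$* is that

$$\gamma_j=2^{\ell_j}u_j,\qquad\ell_j=\begin{cases}\beta_j,&j\le k,\\ \alpha_j,&j>k.\end{cases} \tag{19}$$

Here all the $u_j$, $\alpha_j$, and $\beta_j$ are independent, and the $u_j$ are uniform on $[1,2]$. We make the remaining choices in the order $k=N,N-1,\dots,1$. Inequalities involving random variables are to hold for all their values.

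(a) The numbers $s_j$, $j>k$, and the law of $(2^{\alpha_j}u_j)_{j>k}$ are already fixed. The set of values of this vector for which Lemma 4 holds with a given $\epsilon$ increases to the whole range as $\epsilon\downarrow0$. Choose $\epsilon=\epsilon_k$ so that this set has outer probability at least $1-\theta$. This is possible because outer probability is continuous from below.

(b) Choose $D_k\ge D_0$ such that $\beta_j-\alpha_j<D_k$ for all $j>k$. Let $\beta_k$ be uniform on an interval of length $D_k/\theta$, placed so that $2N\,2^{\beta_k}\le\min_{j\ge k}\epsilon_j$.

(c) Choose $s_k>0$ such that $\log_2s_k\le-2^{-\beta_j}$ for all $j\ge k$.

(d) Let $\alpha_k$ be uniform on an interval of length $D_0/\theta$, placed so that $\alpha_k<\beta_k$ and $2N\,2^{\alpha_k}\le s_k$.

The vector $s$ is the same under all hypotheses. Under hypothesis $k$, step (d) gives $\gamma_j\in[0,s_j/N]$ for $j>k$. For $k\ge1$, step (b) gives $2^{\beta_k}\le\delta\le\epsilon_k$, and step (c) then gives the rest of (18). By Lemma 4 and step (a),

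$$\Pr\nolimits_k[\text{the output is }\mathcal A_k]\ge\rho-2\theta,\qquad k=0,\dots,N. \tag{20}$$

The next lemma shows that each real-valued answer is worth only one bit of information about $k$.

**Lemma 5** *Every scheme that makes at most $q$ queries satisfies*
$$\sum_{k=0}^N\Pr\nolimits_k[\text{the output is }\mathcal A_k]\le2^q+C_N\theta,$$
*where $C_N$ depends only on $N$.*

*Proof.* It is enough to prove the bound for each fixed seed. The claim is trivial if $q\ge N$, so let $q<N$. By skipping redundant queries and adding others, we may assume that the scheme always measures $\gamma$ along exactly $q$ linearly independent directions.

Given $\ell\in\mathbb R^N$ and $\zeta\in\mathbb R^q$, we define a *model run*, which generates vectors $v_t$ and *pivots* $j_t$ for $t=1,\dots,q$. At step $t$, subtract from the requested direction the combination of $v_1,\dots,v_{t-1}$ that makes it vanish in positions $j_1,\dots,j_{t-1}$. Call the result $v_t$; it is nonzero. Given the earlier answers, an answer for $v_t$ determines the answer for the requested direction.

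Assign to each index $j$ the score $\log_2|v_{tj}|+\ell_j$. The pivot $j_t$ is the first index with the highest score. Its *lead*, which may be infinite, is the excess of this score over all the others. The answer given for $v_t$ is
$$v_{tj_t}\,2^{\ell_{j_t}}\zeta_t .$$

Take $\zeta$ uniform on $[1,2]^q$ and independent of $(\alpha,\beta)$. Perform one model run for each $k$, with $\ell$ as in (19) and the same $(\alpha,\beta,\zeta)$. Call run $k$ *clear* if each pivot $j\le k$ has lead at least $D_j$ and each pivot $j>k$ has lead at least $D_0$. We establish three facts.

*(i) All runs are clear with probability at least $1-qN(N+1)\theta$.*

Fix $k$, $j$, $\zeta$, and all $\ell_i$ with $i\ne j$. Until $j$ becomes a pivot, the run does not depend on $\ell_j$. Hence $j$ can become the pivot at step $t$ with a lead below its required value $D$ only if $\ell_j$ lies in a fixed interval of length $D$. As $\ell_j$ is uniform on an interval of length $D/\theta$, this has probability at most $\theta$. Now sum over $t$, $j$, and $k$.

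*(ii) If all runs are clear, they produce at most $2^q$ different outputs.*

Group together the runs that agree in their first $t-1$ pivots and in the values of $\ell$ at those pivots. The runs in a group have received the same answers, so they share $v_t$. We show that the group splits into at most two parts at step $t$.

Among its runs with $j_t\le k$, take the one with least $k$, and let $j$ be its pivot. Increasing $k$ raises only scores with indices $i>j$, each by $\beta_i-\alpha_i<D_j$. So all these runs have pivot $j$, with $\ell_j=\beta_j$.

Among its runs with $j_t>k$, take the one with greatest $k$, and let $j'$ be its pivot. Decreasing $k$ only lowers competing scores. So all these runs have pivot $j'$, with $\ell_{j'}=\alpha_{j'}$.

After $q$ steps there are thus at most $2^q$ groups, each with a single output.

*(iii) For fixed $k$ and $\ell$, the true error probability is at least the probability that model run $k$ is clear and wrong, minus $2q\theta$.*

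The true run on $\gamma_j=2^{\ell_j}u_j$ coincides with the model run on $\zeta$ if

$$\zeta_t=u_{j_t}+\sum_{j\notin\{j_1,\dots,j_t\}}b_{tj}u_j\quad(t=1,\dots,q),\qquad b_{tj}=\frac{v_{tj}2^{\ell_j}}{v_{tj_t}2^{\ell_{j_t}}}. \tag{21}$$

The coefficients $b_{tj}$ are Borel functions of $\zeta_1,\dots,\zeta_{t-1}$. In a clear run, $|b_{tj}|\le2^{-D_0}=\theta/(2N)$.

Fix a pivot sequence. Let $E$ be the set of $\zeta\in[1+\theta,2-\theta]^q$ whose run has these pivots and is clear and wrong. Given $\zeta\in E$ and values $u_j\in[1,2]$ for the nonpivot indices, solve (21) for $u_{j_q},\dots,u_{j_1}$ in turn. Each step shifts one coordinate by a Borel function of the others, so it is injective and preserves Lebesgue measure. Each shift is at most $\theta$ in size, so the resulting $u$ lies in $[1,2]^N$.

We obtain a set of inputs $u$, of probability $\operatorname{vol}(E)$, on which the true run is wrong and has the given pivots. Different pivot sequences give disjoint sets. Since $[1+\theta,2-\theta]^q$ has volume at least $1-2q\theta$, fact (iii) follows.

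By (i) and (ii), the expected number of model runs that are clear and wrong is at least $N+1-2^q-qN(N+1)^2\theta$. Averaging (iii) over $(\alpha,\beta)$ and summing over $k$ completes the proof. □

**Theorem 4** *Let $p=0$. If a scheme makes at most $q$ queries and has reliability at least $\rho$ throughout $\mathcal P$, then*
$$2^q\ge\rho\min(n,\lceil m/2\rceil).$$
*The same bound holds if a query returns $f(x+v)-f(x)$ instead of $g^Tv$.*

*Proof.* The case $N=0$ is trivial. Otherwise, (20) and Lemma 5 give $(N+1)(\rho-2\theta)\le2^q+C_N\theta$, and we let $\theta\downarrow0$. On $\mathcal P$ we have $f(x+v)-f(x)=g^Tv+\frac12\|v\|^2$, so the two kinds of query are equivalent. □

Combining Theorems 1 and 4 determines the query count to within three.

**Corollary 2** *Let $p=0$ and $n\ge m/2$. Let $q^*$ be the least number of queries with which a scheme can have reliability one at every solution satisfying (2), MFCQ, and (3). Then*
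$$\log_2m-1\le q^*\le\log_2m+2.$$
*The same bounds hold if (3) is replaced by the second-order condition of [16].*

In the problems of Lemma 4, the optimal multipliers sum to one and the constraints are affine near each test point. Thus neither a known multiplier bound nor higher derivatives of the constraints at $x$ would avoid the lower bound.

## 5 Conclusions

When the constraint values and Jacobians are available, identification needs little information about the objective. Under MFCQ and a second-order sufficient condition, randomization reduces the number of directional derivatives from $n$ to at most $\log_2m+2$. This is optimal to within three for inequality constrained problems with $n\ge m/2$. The logarithm is caused by constraints that are both degenerate and nonanalytic, since one query suffices under LICQ or analyticity.

Some questions remain. When $m$ is much larger than $n$, our bounds leave a gap between $\log_2n$ and $\min(n,\log_2m+2)$. Theorem 4 does not cover schemes that may evaluate the constraints away from $x$. Finally, our guarantees are asymptotic and we have not tested the schemes numerically. In practice, their accuracy will depend on the scaling of the problem and the precision of the derivatives.

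## A Proof of Lemma 3

Suppose first that LICQ holds. Let $\Phi$ collect the functions $\phi$ in the lemma, and let $G$ be its Jacobian at $x$. Then $\Phi(x)-G(x-x^*)=O(\delta^2)$, and the vector
$$v=(x-x^*)+G^T(GG^T)^{-1}\big(\Phi(x)-G(x-x^*)\big)$$
satisfies (14) for small $\delta$, with every $\omega_\phi=1$.

In the analytic case we argue along curves, as in the usual proof of the inequality of Bochnak and Łojasiewicz [4]. We need two facts about globally subanalytic sets [8, 12].

- They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under products, Boolean operations, and projections.
- If a point lies in the closure of such a set, there is a curve, analytic near $t=0$, that starts at the point and lies in the set for small $t>0$.

Fix a compact box around $x^*$ on a neighborhood of which $c$ and $h$ are analytic. Let $Y$ be the set of pairs $(x,\nu)$, with $x\ne x^*$ in the box and $0<\nu\le1$, for which (14) has no solution with $\Gamma=1/\nu$. By the first fact, $Y$ is globally subanalytic.

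If the lemma is false, $(x^*,0)$ lies in the closure of $Y$. The second fact then gives an analytic curve $(x(t),\nu(t))$ that starts at $(x^*,0)$ and lies in $Y$ for small $t>0$.

Let $k_0$ be the order of vanishing of $x(t)-x^*$, and put $v(t)=t\,x'(t)/k_0$. Then
$$v(t)=x(t)-x^*+o(\|x(t)-x^*\|),\qquad\nabla\phi(x(t))^Tv(t)=\frac t{k_0}\,\frac{d}{dt}\phi(x(t)).$$
If $\phi(x(t))$ vanishes identically, we take $\omega_\phi=1$. Otherwise it vanishes to a finite order $k\ge k_0$, and the equation in (14) holds with $\omega_\phi=k/k_0+o(1)$.

Since $1/\nu(t)\to\infty$, the vector $v(t)$ satisfies (14) with $\Gamma=1/\nu(t)$ for all small $t>0$. This contradicts $(x(t),\nu(t))\in Y$. □
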